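# An Exact Reduction from Polyhedral to Box Uncertainty for Bounded Quantified Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantified mixed-integer program is a game in which an existential and a universal player alternately assign blocks of bounded variables. Hartisch, Ederer, Lorenz and Wolf showed that, for integer variables, a linear system restricting the universal player can be removed in polynomial time, so that only her variable bounds remain.

We prove such a reduction for programs with continuous and integer variables in every block. The data are rational, the universal system may contain existential variables, and the number of blocks is part of the input. The resulting mixed-integer program has the same number of blocks, the outer two being counted as existential. Feasibility and every finite optimal value are preserved exactly. The optimal first-stage solutions are also preserved if no continuous existential variable occurs in the universal system.

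## 1 Introduction

Many planning problems alternate between decisions and uncertain events. Quantified programs describe them as games: an existential player tries to satisfy a linear system at low cost, and a universal player controls the uncertain data. In the basic model the universal player picks her values from a box. Applications usually call for a polyhedron, such as a budget shared by several periods or a range that depends on earlier decisions.

Hartisch, Ederer, Lorenz and Wolf [6] reduced polyhedral to box uncertainty for integer programs. They let the universal player ignore her constraints and reward the existential player for pointing out a violation. This can be written with weak inequalities because an integer point that violates a rational inequality does so by a known minimum amount. Continuous quantities such as demands or durations have no such gap.

We remove the integrality assumption. Every bounded rational quantified mixed-integer program with a polyhedral, possibly decision-dependent, uncertainty set is transformed in polynomial time into one with box uncertainty and the same number of blocks (Theorem 2). The new program reproduces the lower semicontinuous envelope of the first-stage value function, with a constant standing for $-\infty$. Passing to the envelope is unavoidable in general. It changes nothing if the uncertainty is independent of the decisions, as in [6] (Corollary 1).

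The fixed gap is replaced by a tolerance that the players determine during the game. The universal player chooses an initial scale, and after each move the opponent refines it. We show that the player who wins the original game can always choose these refinements so that the tolerance does no harm.

## 2 Previous and Related Work

Quantified integer programs (QIPs) go back to Subramani [13], and their use in multistage robust optimization is developed in [4]. The reduction of [6] was extended to decision-dependent uncertainty by Hartisch and Lorenz [7], see also [5]. These reductions concern discrete uncertainty. The current form of the framework [8] admits continuous variables only in the final existential block. Poss et al. [10] classify static and two-stage problems, including those in which decisions change the coefficients of the uncertainty set. That dependence is nonlinear and is not treated here.

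Sontag [12] showed that linear real arithmetic with a fixed number of quantifier blocks is complete for the corresponding level of the polynomial hierarchy. Sugishita and Carvalho [14] obtain related results for multilevel linear programs. Such results yield reductions between decision problems, with a running time whose degree grows with the number of blocks. Schaefer and Štefankovič [11] exchange strict and weak inequalities and bound the quantifiers at each fixed level of the theory of the reals, using multiplication. Our reduction stays linear, has one polynomial time bound for all numbers of blocks, and preserves optimal values.

Several of our tools are adapted from earlier work. Lemma 1 is a quantitative form of the cell arguments in [1, 12]. Lemma 3 uses the recursion by which Fischer and Rabin [2] define large constants. Symbolic infinitesimals are standard in quantifier elimination [9], and hierarchies of tolerances are used in [3] to approximate definable sets by compact ones. Indicator variables are used as in [6], and certifying a move by a completion follows [5, 7].

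**Definition 1 (Box QMIP).** *Let $l\le u$ be vectors in $\mathbb Z^N$, let $I\subseteq\{1,\dots,N\}$, and put*
$$\mathcal D=\{x\in\mathbb R^N\mid l\le x\le u,\ x_i\in\mathbb Z\text{ for }i\in I\}.$$
*Split $x$ into blocks $x^1,\dots,x^\beta$ with $\beta\ge3$ odd, so that $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_\beta$. For rational $A,b,c$, the quantified mixed-integer program with box uncertainty (box QMIP) is*
$$\inf_{x^1\in\mathcal D_1}\ \sup_{x^2\in\mathcal D_2}\cdots\inf_{x^\beta\in\mathcal D_\beta}\ \begin{cases}c^\top x&\text{if }Ax\le b,\\+\infty&\text{otherwise.}\end{cases}$$

Odd blocks belong to the existential player ("he") and even blocks to the universal player ("she"). The first and last block may be empty, so every quantifier order is covered. A first move is *winning* if he can continue it with a strategy that guarantees $Ax\le b$. Throughout, $|\cdot|$ is the maximum norm.

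## 3 An Extension with Regard to the Variable Domains

We use the legality rule of [8], but allow continuous variables everywhere.

**Definition 2 (Polyhedral QMIP).** *A polyhedral QMIP consists of the data of Definition 1 and a rational system $A^\forall x\le b^\forall$, in which all variables may occur. We call $Ax\le b$ his system and $A^\forall x\le b^\forall$ her system.*

**Definition 3 (Legal Move).** *After the moves $x^1,\dots,x^{t-1}$, a move $x^t$ is legal if $(x^1,\dots,x^t)$ can be completed to a point of $\mathcal D$ that satisfies the system of the moving player.*

**Definition 4 (Value).** *For sequences of legal moves put $V_\beta(x)=c^\top x$. Let $V_{t-1}(x^1,\dots,x^{t-1})$ be the infimum ($t$ odd) or supremum ($t$ even) of $V_t(x^1,\dots,x^t)$ over all legal $x^t$, where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The first-stage value function is $f(x^1)=V_1(x^1)$ for legal $x^1$, and $f(x^1)=+\infty$ for all other real vectors. The optimal value is $\inf f$, and the program is feasible if $\inf f<+\infty$.*

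If her system has no rows, this is the value in Definition 1. If all variables are integer, and her system is solvable and contains only her own variables, it is the minimax value of [6]. In both cases she always has a legal move, and an illegal move of his leads to a violation of $Ax\le b$ anyway.

With continuous variables the extrema need not be attained, so a principal variation need not exist. We therefore compare programs through $f$. Its *lower semicontinuous envelope* $\bar f$ is the function whose epigraph is the closure of the epigraph of $f$. It satisfies $\inf\bar f=\inf f$.

## 4 The Polynomial-Time Reduction to a Box QMIP

We first treat games whose winning condition is any combination of strict and weak linear inequalities. After two geometric lemmas we construct a box QMIP that simulates such a game, and then apply the construction to polyhedral QMIPs.

### Linear games and their cells

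A *linear game* is a formula $\varphi$ in blocks $y^1,\dots,y^\beta\in\mathbb R^n$, with $\beta\ge3$ odd. It is built with $\wedge$ and $\vee$ from atoms $h\ge0$ and $h>0$, where each $h$ is a homogeneous linear form with integer coefficients. The variables have no bounds.

Let $W_\beta(\varphi)$ be the set of points satisfying $\varphi$. A point $z\in\mathbb R^{(t-1)n}$ belongs to $W_{t-1}(\varphi)$ if $(z,y)\in W_t(\varphi)$ for some $y$ ($t$ odd) or for all $y$ ($t$ even). Thus $W_t(\varphi)$ consists of the positions he wins.

An integer $m$ is *admissible* if $m\ge10\beta n$ and all coefficients of $\varphi$ have absolute value at most $2^m$. Fix such an $m$ and put
$$K_t=2^{m^{\beta-t+1}},\qquad \Gamma_t=K_t^{2n+3},\qquad \rho_t=1/K_{t-1}=2^{-m^{\beta-t+2}}.$$
We have $K_{t-1}=K_t^m$, $K_t>4\beta n$ and $\Gamma_{t-1}\rho_{t-1}=\rho_t^{m-2n-3}$. Hence
$$4\beta nK_t\Gamma_t\rho_t<1\qquad(1\le t\le\beta),\tag{1}$$
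$$\Gamma_{t-1}\rho_{t-1}\le\rho_t^{n+2},\qquad\rho_{t-1}\le\rho_t^2\qquad(2\le t\le\beta).\tag{2}$$

Let $H_t$ be the finite set of all linear forms on $\mathbb R^{tn}$ with integer coefficients of absolute value at most $K_t$. In particular $H_0=\{0\}$. A *cell* is a maximal set of points on which every form in $H_t$ has constant sign. A point $z\in\mathbb R^{tn}$ is *$\lambda$-separated* if every $h\in H_t$ satisfies $h(z)=0$ or $|h(z)|\ge\lambda$.

We write points of $\mathbb R^{tn}$ as $(z,y)$ with $y\in\mathbb R^n$, and call $h(0,\cdot)$ the *$y$-part* of $h$. Every minor formed from $y$-parts of forms in $H_t$ has absolute value at most $n!K_t^n\le K_t^{2n}$.

Suppose $h_1,\dots,h_r\in H_t$ have independent $y$-parts whose span contains the $y$-part of $h\in H_t$. Cramer's rule gives integers $d\ge1$ and $d_1,\dots,d_r$, all of absolute value at most $K_t^{2n}$, such that
$$d\,h(z,y)-\sum_{i=1}^rd_i\,h_i(z,y)=g(z)\quad\text{for all }(z,y),\qquad g\in H_{t-1}.\tag{3}$$
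Here $g\in H_{t-1}$ because its coefficients are bounded by $(n+1)K_t^{2n+1}\le K_t^{2n+2}\le K_{t-1}$.

The first lemma lets a player replace a move by an equivalent one that is small and well separated.

**Lemma 1 (Extension).** *Let $1\le t\le\beta$ and $(z,y)\in\mathbb R^{tn}$. There are a linear map $\Lambda$ and a vector $w\in\mathbb Z^n$ with the following properties. For every $z'$ in the cell of $z$ and every $\lambda>0$, the vector $y'=\Lambda z'+\lambda w$ satisfies:*

*(a) $(z',y')$ lies in the cell of $(z,y)$;*

*(b) $|y'|\le\Gamma_t(|z'|+\lambda)$;*

*(c) if $z'$ is $\lambda$-separated, then $(z',y')$ is $(\lambda/\Gamma_t)$-separated.*

*Proof.* Write $K=K_t$ and let $\sigma_h$ be the sign of $h(z,y)$. The polyhedron
$$P=\{v\in\mathbb R^n\mid \operatorname{sign}h(z,v)\in\{0,\sigma_h\}\text{ for all }h\in H_t\}$$
contains $y$. It is pointed, because $H_t$ contains the coordinate forms. By Carathéodory's theorem,
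$$y=\sum_{i=1}^a\mu_iv_i+\sum_{k=1}^{a'}\nu_kw_k$$
with vertices $v_i$, extreme rays $w_k$, positive coefficients, $\sum_i\mu_i=1$ and $a+a'\le n+1$.

We scale each $w_k$ to an integer vector of cofactors, so $|w_k|\le K^{2n}$. Each $v_i$ is determined by the vanishing of $n$ forms in $H_t$ with independent $y$-parts. Solving these equations for an arbitrary first argument gives a linear map $\Lambda_i$ with $v_i=\Lambda_iz$. Put $\Lambda=\frac1a\sum_i\Lambda_i$ and $w=\sum_kw_k$. For $h\in H_t$,
$$h(z',y')=\sum_i\frac{h(z',\Lambda_iz')}{a}+\sum_k\lambda\,h(0,w_k).\tag{4}$$

By (3), $h(z',\Lambda_iz')=g(z')/d$, where $g\in H_{t-1}$ and $1\le d\le K^{2n}$ depend only on $h$ and $i$. This number therefore has the sign of $h(z,v_i)$, which is $0$ or $\sigma_h$. The integer $h(0,w_k)$ also has sign $0$ or $\sigma_h$. If $\sigma_h\ne0$, the representation of $y$ shows that at least one term in (4) is nonzero. This proves (a).

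If $z'$ is $\lambda$-separated, every nonzero term in (4) has absolute value at least $\lambda/((n+1)K^{2n})$. This proves (c).

Taking a coordinate of $y$ for $h$ gives $|\Lambda_iz'|\le\beta nK^{2n+2}|z'|\le\Gamma_t|z'|$. Together with $|w|\le nK^{2n}$ this proves (b). ∎

By (a) and downward induction on $t$, every $W_t(\varphi)$ is a union of cells. In particular it is invariant under positive scaling.

The second lemma shows that any move is close to a well separated one, at one of $n+1$ prescribed scales.

**Lemma 2 (Rounding).** *Let $1\le t\le\beta$ and $\varepsilon>0$. Let $z\in\mathbb R^{(t-1)n}$ be $(\varepsilon/2)$-separated and let $y\in\mathbb R^n$. There are $j\in\{1,\dots,n+1\}$ and $y'\in\mathbb R^n$ such that, with $\varepsilon'=\rho_t^j\varepsilon$:*

*(a) $|y'-y|\le\Gamma_t\rho_t\varepsilon'$;*

*(b) $(z,y')$ is $(\varepsilon'/2)$-separated;*

*(c) $\operatorname{sign}h(z,y')\in\{0,\operatorname{sign}h(z,y)\}$ for all $h\in H_t$.*

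*Proof.* For $j=1,\dots,n+2$ put $\alpha_j=\rho_t^j\varepsilon$ and $G_j=\{h\in H_t:|h(z,y)|\le\alpha_j\}$. Let $E_j$ be the span of the $y$-parts of $G_j$.

Choose $h_1,\dots,h_r\in G_j$ whose $y$-parts form a basis of $E_j$. By changing $r$ coordinates of $y$ that belong to a nonzero minor, we obtain a point $y_{(j)}$ with $h_i(z,y_{(j)})=0$ for all $i$. Cramer's rule gives
$$|y_{(j)}-y|\le nK_t^{2n}\alpha_j\le\Gamma_t\alpha_j.$$
For any $h\in G_j$, the form $g$ in (3) satisfies $|g(z)|\le(n+1)K_t^{2n}\alpha_j<\varepsilon/2$ by (1). Hence $g(z)=0$, and so $h(z,y_{(j)})=0$. Thus all of $G_j$ vanishes at $(z,y_{(j)})$.

The spaces $E_1\supseteq\dots\supseteq E_{n+2}$ have dimension at most $n$, so $E_j=E_{j+1}$ for some $j\le n+1$. Put $y'=y_{(j+1)}$. Then (a) holds.

The forms in $G_{j+1}$ vanish at both $(z,y_{(j)})$ and $(z,y')$. Therefore $y_{(j)}-y'$ is annihilated by $E_{j+1}=E_j$, and all of $G_j$ vanishes at $(z,y')$. For $h\in H_t\setminus G_j$ we have $|h(z,y)|>\alpha_j$, while
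$$|h(z,y')-h(z,y)|\le nK_t\Gamma_t\rho_t\alpha_j<\alpha_j/2.$$
This proves (b) and (c). ∎

### Multiplication by very small constants

The numbers $\rho_t$ can have exponentially many digits. The existing alternations can be used to multiply by them.

A *closed program* has $\beta$ blocks of continuous variables with integer bounds, and a list of conditions that he must all fulfill. Each condition has one of two forms:

- an $\wedge,\vee$-combination of weak rational linear inequalities;
- a *long equation* $s'=2^{-m^i}s$. Here $s$ and $s'$ are variables with ranges inside $[-1,1]$, both lie in blocks up to some odd block $\tau$, and $0\le i\le\beta-\tau+4$. The equation is specified by $s,s',\tau$ and the integer $i$.

**Lemma 3.** *Let $m\ge2$. A closed program can be converted, in time polynomial in its size and $m$, into a box QMIP with $\beta$ blocks whose integer variables are binary and lie in the last block. A first move wins the closed program if and only if it extends to a winning first move of the box QMIP.*

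*Proof.* A long equation with $i\le4$ is written out. If $i>4$, then $\tau+2\le\beta$, and we replace the equation as follows. Put $s_0=s$ and $s_{m^2}=s'$, and add

- variables $s_1,\dots,s_{m^2-1}\in[-1,1]$ to block $\tau$;
- a variable $\kappa\in[1,m^2]$ to block $\tau+1$;
- variables $\tilde s,\tilde s'\in[-1,1]$ to block $\tau+2$.

The new conditions are
$$\bigvee_{k=1}^{m^2}\Big(|\kappa-k|\le\tfrac12\ \wedge\ \tilde s=s_{k-1}\ \wedge\ \tilde s'=s_k\Big),\qquad\tilde s'=2^{-m^{i-2}}\tilde s.$$
The second is a permitted long equation for block $\tau+2$.

If he wins the old program, he wins the new one by setting $s_k=2^{-m^{i-2}}s_{k-1}$ for all $k$. Conversely, suppose he wins the new program. In the old one he follows the same strategy, imagining that she sets $\kappa$ to an index $k$ with $s_k\ne2^{-m^{i-2}}s_{k-1}$ whenever there is one. Since the strategy wins, there never is one, and the old equation holds.

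Each replacement has size polynomial in $m$ and creates just one new long equation. So each original long equation disappears after at most $\beta/2$ replacements.

One $\wedge,\vee$-formula remains. For each subformula we add a binary indicator to the last block. The indicator of a conjunction is bounded above by that of each part. The indicator of a disjunction is bounded above by the sum of those of its parts. An atom $a^\top x\le a_0$ with indicator $\chi$ becomes $a^\top x\le a_0+M(1-\chi)$, with $M$ computed from the bounds. Finally, the indicator of the whole formula must equal $1$. These constraints can be met exactly when the formula is true. ∎

### The transformed game

Let $\psi$ be a linear game with admissible $m$. Let $\psi[\varepsilon]$ arise from $\psi$ by replacing
$$h\ge0\ \text{ with }\ 4h+\varepsilon\ge0,\qquad h>0\ \text{ with }\ 4h-\varepsilon\ge0.$$
Let $\tau(t)$ be the smallest odd number that is at least $\max\{t,3\}$. The closed program $C(\psi)$ has the following variables.

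| Variables | Range | Block |
|---|---|---|
| $y^t$ for $1\le t\le\beta$ | $[-1,1]^n$ | $t$ |
| $\xi$ | $[-1,1]^n$ | $1$ |
| $r_2,\dots,r_\beta$ | $[0,1]$ | $1$ |
| $\varepsilon_0$ | $[0,1]$ | $2$ |
| $\varepsilon_t$ for $1\le t<\beta$ | $[0,1]$ | $\tau(t+1)$ |
| $e_{t,1},\dots,e_{t,n+1}$ for $1\le t\le\beta$ | $[0,1]$ | $\tau(t)$ |
| $\kappa_t$ for odd $t$ with $3\le t<\beta$ | $[1,n+1]$ | $t+1$ |

Its conditions are
$$\xi_1=1,\qquad y^1=\rho_1\xi,\qquad r_t=\rho_t\xi_1\ \ (t\ge2),\qquad|y^t|\le r_t\ \ (t\ge3\text{ odd}),\tag{5}$$
$$e_{t,1}=\rho_t\varepsilon_{t-1},\qquad e_{t,j+1}=\rho_te_{t,j}\qquad(1\le t\le\beta,\ 1\le j\le n),\tag{6}$$
$$\bigvee_{j=1}^{n+1}\varepsilon_t=e_{t,j}\qquad(t=1\text{ or }t\text{ even}),\tag{7}$$
$$\bigvee_{j=1}^{n+1}\Big(|\kappa_t-j|\le\tfrac12\ \wedge\ \varepsilon_t=e_{t,j}\Big)\qquad(t\text{ odd},\ 3\le t<\beta),\tag{8}$$
$$\varepsilon_0\le0\quad\vee\quad\bigvee_{t\text{ even}}|y^t|\ge r_t\quad\vee\quad\bigwedge_{j=1}^{n+1}\psi[e_{\beta,j}](y^1,\dots,y^\beta).\tag{9}$$
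The equations containing $\rho_t$ are permitted long equations. Their exponent index is $i=\beta-t+2$, and they belong to block $1$ or to block $\tau(t)\le t+2$.

Conditions (6)–(8) say that $\varepsilon_t=\rho_t^j\varepsilon_{t-1}$ for some $j\in\{1,\dots,n+1\}$. For $t=1$ he chooses $j$. For $2\le t<\beta$ it is chosen by the opponent of the player who moved $y^t$. For $t=\beta$ she has no further turn, so (9) tests every $j$.

**Proposition 1.** *Let $\xi\in[-1,1]^n$ with $\xi_1=1$.*

*(a) If $\xi\notin W_1(\psi)$, then no first move containing $\xi$ wins $C(\psi)$.*

*(b) Let $F\subseteq\mathbb R^n$ be a cone defined by inequalities $h\ge0$ with $h\in H_1$. Suppose that $\xi\in F$ and that every $z\in F$ with $z_1>0$ lies in $W_1(\psi)$. Then some first move containing $\xi$ wins $C(\psi)$.*

*Proof.* He loses if he violates (5)–(8), and he can always satisfy them. If he does, he wins as soon as she plays $\varepsilon_0=0$ or some $|y^t|\ge\rho_t$. Her strategy below does neither. So we consider only plays in which (5)–(8) hold, $\varepsilon_0>0$, and $|y^t|\le\rho_t$ for all $t$. We write $\varepsilon_\beta$ for one of the numbers $e_{\beta,j}$. Then $0<\varepsilon_t\le\rho_t$ for all $t\ge1$.

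A *shadow at stage $t$* is an $(\varepsilon_t/2)$-separated point $z\in\mathbb R^{tn}$ with
$$|z-(y^1,\dots,y^t)|\le\Gamma_t\rho_t\varepsilon_t.\tag{10}$$
It is *good* for him if $z\in W_t(\psi)$, and good for her otherwise. The player who is to win will maintain a good shadow.

Suppose a player has a good shadow $z$ at stage $t-1$, where $t\ge2$. By (2), its error is at most $\rho_t^{n+2}\varepsilon_{t-1}\le\rho_t\varepsilon_t$ for every possible $\varepsilon_t$. So the old coordinates satisfy (10) at stage $t$ as well.

*Own move.* Some extension $(z,y)$ is won by the player. Apply Lemma 1 with $z'=z$ and $\lambda=\varepsilon_{t-1}/2$, and play $y^t=y'$. The position $(z,y^t)$ lies in the same cell as $(z,y)$, and it is $(\rho_t\varepsilon_{t-1}/2)$-separated by (1). It is therefore a good shadow for *every* possible $\varepsilon_t$. Since $|z|\le2\rho_{t-1}$ and $\lambda\le\rho_{t-1}$, (1) and (2) give
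$$|y^t|\le3\Gamma_t\rho_{t-1}<\rho_t.$$

*Opponent's move.* Every extension of $z$ is won by the player. Lemma 2, applied to $y^t$ with $\varepsilon=\varepsilon_{t-1}$, gives *some* $j$ and a point $(z,y')$ that is a good shadow for $\varepsilon_t=\rho_t^j\varepsilon_{t-1}$.

*End of the play.* Let $z$ be a shadow at stage $\beta$ and $y=(y^1,\dots,y^\beta)$. Each form $h$ in $\psi$ satisfies $h(z)=0$ or $|h(z)|\ge\varepsilon_\beta/2$. By (1) and (10), also $|h(z)-h(y)|<\varepsilon_\beta/4$. Comparing atom by atom, we get
$$\psi(z)\iff\psi[\varepsilon_\beta](y).\tag{11}$$

(a) We have $y^1=\rho_1\xi\notin W_1(\psi)$. As $H_1$ is finite, she can choose $\varepsilon_0\in(0,1]$ such that $y^1$ is $\varepsilon_0$-separated. Then $y^1$ is a good shadow for every possible $\varepsilon_1$. She chooses $y^2$ by the own-move rule for the largest possible value, $\varepsilon_1=\rho_1\varepsilon_0$. The point $(y^1,y^2)$ has error zero and is $(\rho_2\rho_1\varepsilon_0/2)$-separated. It is thus a good shadow whichever $\varepsilon_1,\varepsilon_2$ he selects.

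After each move $y^t$ with odd $3\le t<\beta$, she sets $\kappa_t=j$ as given by the opponent's-move rule. This fixes $\varepsilon_t$, and she chooses $y^{t+1}$ by the own-move rule. After $y^\beta$, the opponent's-move rule and (11) give a $j$ for which $\psi[e_{\beta,j}]$ is false. Hence (9) fails.

(b) He plays $\xi$ and the values prescribed by (5), so $y^1\in F$. In block 3 he applies Lemma 2 to $y^1$ with $t=1$ and $\varepsilon=\varepsilon_0$. This gives $\varepsilon_1$ and a shadow $z$ at stage 1. By Lemma 2(c), $z\in F$. Moreover $z_1\ge\rho_1-\Gamma_1\rho_1\varepsilon_1>0$. So the shadow is good for him.

In each odd block $t\ge3$ he chooses $\varepsilon_{t-1}$ by the opponent's-move rule and $y^t$ by the own-move rule. His final shadow is good for every value $\varepsilon_\beta=e_{\beta,j}$. By (11), condition (9) holds. ∎

Proposition 1 makes no statement about some winning positions, because rounding can move them out of $W_1(\psi)$. We handle these by letting him name a point together with a direction from which it is approached.

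**Theorem 1.** *For every linear game $\varphi$ with $\beta$ blocks one can construct, in time polynomial in the size of $\varphi$, $n$ and $\beta$, a box QMIP with $\beta$ blocks and the following properties. Its integer variables are binary and lie in the last block. Its first block contains a vector $p\in[-1,1]^n$, and $p$ extends to a winning first move if and only if $p_1=1$ and $p\in\operatorname{cl}W_1(\varphi)$.*

*Proof.* Let $m_0$ be the smallest admissible integer for $\varphi$. In this proof, cells, $H_t$ and $\Gamma_1$ refer to $\varphi$ and $m_0$.

Define a linear game $\psi$ with blocks $(y^t,\tilde y^t)\in\mathbb R^{2n}$ by the replacements
$$h\ge0\ \mapsto\ h(y)>0\vee\big(h(y)\ge0\wedge h(\tilde y)\ge0\big),$$
$$h>0\ \mapsto\ h(y)>0\vee\big(h(y)\ge0\wedge h(\tilde y)>0\big).$$
For $z,\tilde z\in\mathbb R^{tn}$, the point $z+\delta\tilde z$ lies in one fixed cell for all small $\delta>0$. Call this the cell of the pair. We claim that
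$$(z,\tilde z)\in W_t(\psi)\iff\text{the cell of the pair is contained in }W_t(\varphi).\tag{12}$$

For $t=\beta$ this holds by construction. For the step from $t$ to $t-1$, let $z^*$ be a point in the cell of a pair $(z,\tilde z)$ at stage $t-1$. It suffices to show that the points $(z^*,y^*)$ and the pairs $((z,y),(\tilde z,\tilde y))$ range over the same cells.

Given $y^*$, take $\Lambda$ and $w$ from Lemma 1 for $(z^*,y^*)$, and put $y=\Lambda z$ and $\tilde y=\Lambda\tilde z+w$. Then $y+\delta\tilde y=\Lambda(z+\delta\tilde z)+\delta w$, so Lemma 1(a) with $\lambda=\delta$ gives the same cell. Conversely, given $y$ and $\tilde y$, apply Lemma 1 to $(z+\delta\tilde z,y+\delta\tilde y)$ for a small $\delta$, with $z'=z^*$. This yields $y^*$ and proves (12).

The integer $m=m_0^2$ is admissible for $\psi$. Form $C(\psi)$ with this $m$, write $\xi=(p,q)$, and apply Lemma 3. This takes polynomial time.

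If $(p,q)$ is part of a winning first move, then $p_1=1$, and $(p,q)\in W_1(\psi)$ by Proposition 1(a). By (12), $p+\delta q\in W_1(\varphi)$ for all small $\delta>0$. Hence $p\in\operatorname{cl}W_1(\varphi)$.

Conversely, let $p\in[-1,1]^n\cap\operatorname{cl}W_1(\varphi)$ with $p_1=1$. There are finitely many cells, so $p$ lies in the closure of a cell $X\subseteq W_1(\varphi)$. Lemma 1 with $t=1$ and $\lambda=1$ gives an integer vector $w\in X$ with $|w|\le\Gamma_1$. Let $\bar X$ be the set of points at which every $h\in H_1$ vanishes or has the sign it has on $X$. Put
$$F=\{(p',q')\mid p'\in\bar X,\ \Gamma_1q'=p'_1w\}.$$
This cone is defined by weak inequalities with integer coefficients bounded by
$$\Gamma_1\le2^{m_0^{\beta+1}}\le2^{m^\beta},$$
which is the bound that Proposition 1(b) requires for $\psi$.

If $(p',q')\in F$ and $p'_1>0$, then $q'\in X$. Hence $p'+\delta q'\in X$ for all $\delta>0$, and $(p',q')\in W_1(\psi)$ by (12). So Proposition 1(b) applies to $\xi=(p,w/\Gamma_1)\in F$. ∎

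We now return to polyhedral QMIPs. From the bounds, compute an integer $U$ with $U\ge|x|$ and $U\ge|c^\top x|+1$ for all $x\in\mathcal D$.

**Theorem 2.** *Every polyhedral QMIP with $\beta$ blocks can be transformed in polynomial time, with $\beta$ part of the input, into a box QMIP with $\beta$ blocks and the following properties.*

*(a) Its integer variables are binary and lie in the last block.*

*(b) Its first block contains $x^1$, and its optimal value with $x^1$ fixed is $\max\{\bar f(x^1),-U\}$.*

*(c) It is feasible if and only if the original program is feasible. Its optimal value equals the original one, except that the original value $-\infty$ is represented by $-U$.*

*Proof.* We add to each block $t$ a certificate $\omega^t$. It consists of a vector $\hat x\in\mathbb R^N$ and of real variables for the binary digits of $\hat x_i-l_i$, $i\in I$. Let $L_t$ be the formula stating that

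- $\hat x$ agrees with $x$ in the first $t$ blocks;
- $\hat x$ satisfies the bounds and the system of the player moving in block $t$;
- each digit equals $0$ or $1$, and the digits represent $\hat x_i-l_i$ for all $i\in I$.

Then $x^t$ is legal exactly when $L_t$ holds for some $\omega^t$. With a new first-block variable $\theta$, put
$$\varphi=L_1\wedge\Big(\neg L_2\vee\big(L_3\wedge(\neg L_4\vee\cdots(L_\beta\wedge c^\top x\le\theta)\cdots)\big)\Big).$$

To make this a linear game, use $p=(p_1,x^1/U,\theta/U,\omega^1/U)$ as the first block and multiply all constant terms by $p_1$. Then clear denominators, move the negations into the atoms, and pad the blocks to a common length with unused variables. The result has polynomial size.

Let $p_1=1$. The first player to falsify a formula $L_t$ loses. So, for positions at stage $t$ in which $L_1,\dots,L_t$ hold, downward induction along Definition 4 gives
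$$V_t<\theta\ \Longrightarrow\ \text{he wins the position}\ \Longrightarrow\ V_t\le\theta.$$
Let $S$ be the set of pairs $(x^1,\theta)$ that occur in some $p\in W_1(\varphi)$ with $p_1=1$. Then
$$\{(x^1,\theta)\mid f(x^1)<\theta\}\subseteq S\subseteq\{(x^1,\theta)\mid f(x^1)\le\theta\}.$$
Hence $\operatorname{cl}S$ is the epigraph of $\bar f$.

A pair with $|\theta|\le U$ lies in $\operatorname{cl}S$ if and only if it occurs in some $p\in[-1,1]^n\cap\operatorname{cl}W_1(\varphi)$ with $p_1=1$. For necessity, note that $L_1$ bounds $x^1$ and $\omega^1$ by $U$. We set the unused variables to zero and pass to a convergent subsequence of certificates. For sufficiency, divide each member of an approximating sequence in $W_1(\varphi)$ by its first coordinate, which tends to $1$.

Take the box QMIP of Theorem 1 for $\varphi$. Add $x^1$ and $\theta$ to its first block as continuous variables bounded by $\pm U$, link them to $p$ by linear equations, and minimize $\theta$. Then (a) holds. A pair $(x^1,\theta)$ with $|\theta|\le U$ extends to a winning first move exactly when $\theta\ge\bar f(x^1)$.

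All values of $f$, and hence of $\bar f$, lie in $[-U+1,U-1]\cup\{\pm\infty\}$. This gives (b). Part (c) follows from $\inf\bar f=\inf f$. ∎

**Corollary 1.** *Suppose that no continuous existential variable occurs in $A^\forall x\le b^\forall$, or that all variables of the first block are integer. Then $\bar f=f$. If the program is feasible, it has the same optimal first-stage solutions $x^1$ as the transformed program.*

*Proof.* In the second case $f=+\infty$ outside a finite set, so $f$ is lower semicontinuous.

In the first case, consider a convergent sequence of legal histories $(x^1,\dots,x^t)$ that agree in all universal and all integer coordinates. The limit is legal. Indeed, the legality of her moves does not depend on the varying coordinates, and the legality of his moves means membership in a projection of a compact set.

We show by downward induction that $V_t$ at the limit is at most the lower limit of $V_t$ along the sequence. This is clear for $t=\beta$. If she moves next, her legal moves are the same along the sequence and at the limit, and we apply the induction hypothesis to each of them. If he moves next, we may assume that the lower limit is below some real number $\gamma$. Along a subsequence he then has legal moves of value below $\gamma$. We pass to a subsequence on which these moves converge and have constant integer coordinates. The induction hypothesis gives $V_t\le\gamma$ at the limit, for every such $\gamma$.

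Every convergent sequence of legal first moves has eventually constant integer coordinates. The case $t=1$ therefore shows that $f$ is lower semicontinuous. The last statement follows from Theorem 2(b). ∎

## 5 Examples

**No fixed gap works.** Let her choose a continuous $y\in[0,1]$, let both systems consist of $2y\le1$ and $-2y\le-1$, and let the objective be $y$. The value is $1/2$. Suppose we use the construction of [6], which recognizes a violated universal row once the violation reaches a fixed gap. If a row has a positive gap, she violates it by less, and the transformed program is infeasible. If both gaps are zero, every $y$ counts as a violation, and he always collects the reward. In neither case is the value $1/2$.

**The envelope is unavoidable.** Let him choose $x\in[0,1]$ and her $y\in\{0,1\}$. Her system is $x+y\le1$, his is empty, and the objective is $x+y$. Then $f(0)=1$ and $f(x)=x$ for $0<x\le1$, so the optimal value $0$ is not attained. By Corollary 1, a box QMIP has a lower semicontinuous first-stage value function, and this remains true after minimizing over bounded auxiliary variables. So no box QMIP reproduces $f$. In our transformed program he announces $(x,\theta)=(0,0)$ together with a direction into the region $0<x\le\theta$, and obtains exactly $0$.

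**Integer variables are needed in the target.** Let $x,y\in[0,1]$ both be continuous, let her system be $y\le x$, $y\le1-x$, and let the objective be $y$. Then $\bar f(x)=\min\{x,1-x\}$ on $[0,1]$, which is not convex. A box QMIP without integer variables has a convex first-stage value function, because partial minimization and suprema over fixed sets preserve convexity.

**Continuous variables are needed before the last block.** Minimize $s'$ subject to $s=1$ and the long equation $s'=2^{-2^{\beta+3}}s$ in block 1. Lemma 3 with $m=2$ gives a program of size polynomial in $\beta$ whose value has exponentially many digits. If all continuous variables of a program lie in the last block, a finite value is the optimum of a linear program of polynomial size, and so has polynomially many digits. A value-preserving polynomial-time reduction to such programs, and in particular to QIPs, is therefore impossible.

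## 6 Conclusion

For bounded rational quantified mixed-integer programs, polyhedral uncertainty can be replaced by box uncertainty in polynomial time, without adding blocks and without changing a finite optimal value. This holds with continuous variables in every block and with existential variables in the universal system.

The result concerns expressive power, and the polynomial size bound has a high degree. For purely integer instances the reductions of [6, 7] are smaller and stay within integer programs. Moreover, only the first-stage variables keep their original meaning in the transformed program, since later moves are rescaled and evaluated with a tolerance. Finding compact transformations for special continuous uncertainty sets, such as budgets, is a natural next step.
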